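# The price of randomization in testing for a group effect with longitudinal data

Claude

*Autonomous unpublished manuscript*

**Summary**

Group effects in longitudinal studies are often tested by permuting subjects. We determine how much power any such test can guarantee against a Sobolev class of effects of smoothness $p\ge2$, and compare it with an oracle that knows the null distribution. We work with two equal groups, $m$ subjects and $n$ visits per subject, where $m/n\to0$. The errors are Gaussian, with a nondegenerate, short-range, possibly nonstationary covariance whose long-run variance is constant. For fixed $m$ we find the exact limit of the maximin power and a test that attains it. This limit is strictly below the oracle's, and if $m$ is then taken large the loss amounts to half a subject. For $m\to\infty$ we find the exponent of the smallest level at which a distribution-free test can guarantee power tending to one. It equals the oracle's exponent precisely on and below an explicit curve, which is a function of $n/m^{2p}$.

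**Keywords:** Randomization test; Group effects; Minimax testing; Deficiency; Phase transition.

## 1 INTRODUCTION

When two treatments are compared through repeated measurements, it is natural to write each mean curve as a common effect plus a group effect and to ask whether the latter vanishes. The measurements on one subject are dependent, and their distribution is seldom known. Permuting whole subjects gives a test that needs no model for this dependence.

Ferreira, Núñez-Antón and Rodríguez-Póo (1999) follow this route in a model with one random visit time per window and a covariance indexed by visit number. They estimate the group effects by kernel smoothing and calibrate the $L_1$ distance between the estimates by permuting the rows of the data matrix. They do not study the power of this test. Their estimation theory allows the number of subjects to stay fixed while the visits accumulate, but the number of available permutations depends only on the subjects. We ask how far their test can be improved by changing the statistic, and what loss remains after the best change.

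For finite-dimensional alternatives, Lehmann and Stein (1949) describe the most powerful permutation tests, Hoeffding (1952) shows that permutation loses nothing to first order, and Bickel and van Zwet (1978) obtain second-order expansions. Kim and Kim (2026) treat more general permutation schemes. For fixed alternatives and exponentially small levels, see Bahadur and Raghavachari (1972), Hájek (1974) and Ramdas (2026).

For Sobolev alternatives, the exact maximin power with a known null distribution is due to Ermakov (1990); see also Ji and Nussbaum (2012). Mostafaiy and Dawood (2026) give separation rates for longitudinal data. The closest results to ours are those of Kim, Balakrishnan and Wasserman (2022), who show that permutation tests attain minimax separation rates, and Domingo-Enrich, Dwivedi and Mackey (2025), who show that permuting a fixed number of blocks is enough for this. These results hold up to constants, so they do not decide whether permutation has a cost.

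We compute that cost, under the Gaussian and dense-sampling hypotheses of Section 2. Our bounds cover every statistic and are attained. At small levels the argument involves the mutual information of a rank-one matrix model. Formulas for this quantity were proved by Deshpande, Abbe and Montanari (2017), Miolane (2017) and Reeves (2020). We need a version for unequal coordinate variances and any aspect ratio, and we prove it by the interpolation method of Barbier and Macris (2019) and Barbier, Macris and Miolane (2017). The new results are the maximin power envelopes, the deficiency of half a subject, and the critical curve.

Section 2 gives the model. Section 3 treats a fixed number of subjects, and Section 4 treats small levels with a growing number of subjects. Section 5 determines when randomization is free at those levels. The proofs are in the Appendix.

## 2 STATISTICAL MODEL AND HYPOTHESES

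Let $m\ge4$ be even, $N=mn$, and $\mathcal X=\{\sigma\in\{-1,1\}^m:\sum_i\sigma_i=0\}$. The assignment $x$ is uniform on $\mathcal X$, and

$$Y_{ij}=r(t_{ij})+x_i\,g(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n. \tag{1}$$

Thus $r$ is the common effect and $\pm g$ are the group effects. Let $e_0=1$ and $e_k(t)=\sqrt2\cos(\pi kt)$. For fixed positive constants $c_0,C_0,S,L$ and $p\ge2$, we assume:

- **(T.1)** $t_{ij}\in[(j-1)/n,\,j/n]$. Given $x$, the vectors $t_i=(t_{ij})_j$ are independent, with an arbitrary law $\Pi_+$ or $\Pi_-$ according to the group.
- **(E.1)** The vectors $\epsilon_i$ are independent $N(0,\Gamma)$, and independent of the assignment and the times.
- **(E.2)** The matrix $\Gamma=(\gamma(j,l))$ satisfies
$$\Gamma\succeq c_0I,\qquad \max_j\sum_l|j-l|\,|\gamma(j,l)|\le C_0,\qquad \sum_j\Big|\sum_l\gamma(j,l)-S\Big|\le C_0 .$$
- **(R.1)** $r$ is $C_0$-Lipschitz, and $g=\sum_{k\ge0}\theta_ke_k$ with $\sum_k k^{2p}\theta_k^2\le L^2$.
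- **(I.1)** $n\to\infty$ and $m/n\to0$.

We test $g=0$ against $\|g\|_2\ge\delta=\delta_n$. The effective dimension and the signal energy are

$$D=(L/\delta)^{1/p},\qquad V=N\delta^2/S .$$

We work at the critical order of $\delta$:

- **(D.1)** $V\asymp m+\sqrt{mD}$, that is, $\delta^2\asymp n^{-1}+(n\sqrt m)^{-4p/(4p+1)}$.

*Remark 1.* The second condition in (E.2) is assumption (E.4) of Ferreira et al. (1999). The third says that the long-run variance is $S$, up to edge effects. It follows from the other two for a fixed stationary covariance, but stationarity is not required. Hypothesis (I.1) excludes sparse designs, such as their cochlear implant study.

Let $W$ be the data matrix with rows $(t_i,Y_i)$, and write $\operatorname{av}_\sigma$ for the average over $\mathcal X$. A test is a function $\varphi(W,x)\in[0,1]$. We distinguish three kinds of test of level $\alpha\in(0,1)$.

- A *randomization test* satisfies $\operatorname{av}_\sigma\varphi(W,\sigma)\le\alpha$ for every $W$.
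- A *distribution-free test* satisfies $\mathrm E\varphi\le\alpha$ whenever the rows are i.i.d. and independent of $x$. Every randomization test is of this kind.
- An *oracle test* may depend on $r$, $\Gamma$ and $\Pi_\pm$, and needs level $\alpha$ only in model (1) with $g=0$.

The *guaranteed power* of a test is the infimum of its power over all $r$, $\Pi_\pm$ and $g$ satisfying (T.1), (R.1) and $\|g\|_2\ge\delta$. Its suprema over the three kinds of test are denoted by $\pi_R$, $\pi_F$ and $\pi_O$, so that $\pi_R\le\pi_F$.

*Remark 2.* The procedure of Ferreira et al. (1999) is a randomization test when its bandwidths are fixed in advance or selected anew for each permutation. Our upper bounds on power remain true if $r$ and $\Gamma$ are known and the two groups have the same known visit law.

## 3 A FIXED NUMBER OF SUBJECTS

With $s_j=(j-\frac12)/n$ and nonnegative weights $w=(w_k)$, define

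$$\hat\theta_k(\sigma)=\frac1N\sum_{i,j}\sigma_iY_{ij}e_k(s_j),\qquad T_w(\sigma)=\sum_kw_k\hat\theta_k(\sigma)^2 .$$

For a function $f$ on $\mathcal X$, let $\varphi_\alpha(f,\sigma)$ be the rule that selects its top fraction $\alpha$. It equals $1$ above a cutoff and $0$ below it, is constant at the cutoff, and has average $\alpha$.

Put $R(\sigma,\tau)=\sigma^\top\tau/m$. Let $\xi$ be the centered Gaussian field on $\mathcal X$ with covariance $R(\sigma,\tau)^2$, and define

$$\beta_m(\alpha,\lambda)=\mathrm E\,\varphi_\alpha\big(\xi+\lambda R(\cdot,x)^2,\;x\big). \tag{2}$$

By symmetry this does not depend on $x$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1** *Assume the hypotheses of Section 2, with $m$ and $\alpha$ fixed, and suppose that*

$$(2p+1)(4p+1)^{-1-1/(2p)}\,V^2/D\longrightarrow\lambda^2,\qquad 0<\lambda<\infty .$$

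*Then $\pi_R\to\beta_m(\alpha,\lambda)$ and $\pi_O\to\Phi(\lambda-z_\alpha)$. The first limit is attained by the test $\varphi_\alpha(T_w,x)$ with*

$$w_k=\Big(1-\frac{(k/D)^{2p}}{4p+1}\Big)_+ . \tag{3}$$

The oracle limit and the weights (3) are those of Ermakov (1990). The next theorem compares the two limits.

**Theorem 2** *Let $\lambda>0$ and $\lambda_m=\lambda\sqrt{(m-2)/(m-1)}$. For every even $m\ge4$,*

$$0\le\Phi(\lambda_m-z_\alpha)-\beta_m(\alpha,\lambda)\le C(\alpha,\lambda)\,\frac{\log m}{m^2}.$$

*Remark 3.* Since $\lambda_m<\lambda$, no randomization test reaches the oracle's limit. For given $n$ and $\delta$, $\lambda$ is proportional to $m$. Theorem 2 gives

$$\beta_m(\alpha,\lambda)=\Phi\Big(\lambda\,\frac{m-\frac12+o(1)}{m}-z_\alpha\Big),\qquad m\to\infty .$$

Thus, letting $n\to\infty$ first, the best randomization test has a deficiency of half a subject in the sense of Hodges and Lehmann (1970). The value $\frac12$ does not depend on the level, the power or the smoothness.

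## 4 SMALL SIGNIFICANCE LEVELS

We now let $m\to\infty$ and ask for the smallest level at which the effect can be detected. For $a\ge0$ and $q\in[0,1]$, put

$$\kappa(a)=\tfrac12\{a-\log(1+a)\},\qquad \kappa_q(a)=\kappa(a)-\kappa(qa)=\frac12\int_q^1\frac{a^2v}{1+av}\,dv .$$

The function $\kappa_q$ is nondecreasing and convex, and $\kappa_q''(a)=\int_q^1v(1+av)^{-3}dv$ is nonincreasing.

A *profile* is a nonnegative sequence $a=(a_k)_{k\ge0}$. It is *feasible* if

$$\sum_ka_k\ge V,\qquad \sum_k(k/D)^{2p}a_k\le V .$$

The feasible profiles are exactly the sequences $N\theta_k^2/S$ arising from the alternative. Define

$$\mathcal K_q(a)=\sum_k\kappa_q(a_k),\qquad K_q=\inf\{\mathcal K_q(a):a\text{ feasible}\}.$$

With $\zeta$ standard normal, let

$$\psi(u)=\mathrm E\log\cosh(u+\sqrt u\,\zeta)-\frac u2,\qquad J(q)=\sup_{u\ge0}\Big\{\frac{qu}2-\psi(u)\Big\}.$$

The function $2\psi'(u)=\mathrm E\tanh(u+\sqrt u\zeta)$ increases from $0$ to $1$, is at most $u$, and is equivalent to $u$ at $0$. Also $u/2-\psi(u)\uparrow\log2$. Hence $J$ is continuous on $[0,1]$, and

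$$J(q)\ge q^2/4,\qquad J(q)\sim q^2/4\ \ (q\to0),\qquad J(1)=\log2. \tag{4}$$

The exponent for distribution-free tests will be

$$K^*=\inf_{0\le q\le1}\{mJ(q)+K_q\}\ \le\ \min(K_0,\ m\log2). \tag{5}$$

To construct a test, fix an integer $B$ and let $d=\lceil D/B\rceil$. Split the first $B^2d$ frequencies into $B^2$ consecutive blocks of length $d$. Let $\mathcal W$ be the set of nonzero weights that are constant on each block, take values in $\{0,1,\dots,m\}$, and vanish beyond the last block. Write $P_w(\sigma)=\operatorname{av}_\tau 1\{T_w(\tau)\ge T_w(\sigma)\}$, and

$$\text{reject if }\ \min_{w\in\mathcal W}P_w(x)\le\alpha/|\mathcal W| . \tag{6}$$

By the union bound, (6) is a randomization test.

**Theorem 3** *Assume the hypotheses of Section 2, let $m\to\infty$, and fix $\varepsilon>0$.*

*(a) If $\log(1/\alpha)\ge K^*+\varepsilon m$, then $\pi_F\to0$.*

*(b) If $\log(1/\alpha)\le K^*-\varepsilon m$, then for $B$ large enough the guaranteed power of (6) tends to one.*

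*(c) If $\log(1/\alpha)\ge K_0+\varepsilon m$, then $\pi_O\to0$. If $\log(1/\alpha)\le K_0-\varepsilon m$, then $\pi_O\to1$.*

*Remark 4.* Our two randomization tests use $D$ and $p$, but not $r$, $\Gamma$ or $\Pi_\pm$. We make no claim that (6) can be computed quickly.

*Remark 5.* If $g=0$ but $\Pi_+\ne\Pi_-$, the rows are not exchangeable given $x$. Both tests still reject with probability at most $\Phi(-z_\alpha+C\sqrt{m/n})$. Indeed, they use only the responses and treat subjects symmetrically. They therefore have level $\alpha$, given $x$ and the times, if each mean $r(t_{ij})$ is replaced by $r(s_j)$. This replacement is a Gaussian shift of standardized length $O(\sqrt{m/n})$, and the Neyman–Pearson lemma gives the bound.

## 5 WHEN RANDOMIZATION IS FREE

By Theorem 3, randomization costs nothing on the exponential scale exactly when $K^*=K_0-o(m)$. The least favourable profile in (5) depends on $q$, so it is not enough to examine the alternatives that are hardest for the oracle. The boundary can nevertheless be found explicitly.

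For $h>0$ and $y\in[0,1]$, let

$$b_h(y)=\frac{h(1-y^{2p})}{1+hy^{2p}},\qquad \Omega(h)=\frac{\int_0^1y^{2p}b_h(y)\,dy}{\big(\int_0^1b_h(y)^2dy\big)^{2p+1}} .$$

We show in the Appendix that $\Omega$ decreases strictly from $\infty$ to $0$. Define

$$\rho_c(\omega)=\frac{\int_0^1\kappa(b_h(y))\,dy}{\int_0^1b_h(y)^2\,dy}\quad\text{where }\ \Omega(h)=\omega, \tag{7}$$

with the limiting values $\rho_c(0)=0$ and $\rho_c(\infty)=1/4$.

**Theorem 4** *Assume the hypotheses of Section 2 and let $m\to\infty$. Suppose that*

$$\frac{nL^2}{Sm^{2p}}\to\omega\in[0,\infty],\qquad \frac{K_0}m\to\rho\in(0,\infty).$$

*If $\rho\le\rho_c(\omega)$, then $K^*/m\to\rho$. If $\rho>\rho_c(\omega)$, then $\limsup K^*/m<\rho$.*

*Remark 6.* Here the oracle detects the effect at every level $e^{-\rho'm}$ with $0<\rho'<\rho$. On or below the curve (7), so does a randomization test. Above it, there is such a level at which the oracle's guaranteed power tends to one and that of every distribution-free test tends to zero. Since $\rho_c\le1/4<\log2$, this starts while exponentially many assignments can still be placed in the rejection region. The loss is therefore not explained by the smallest attainable $P$-value.

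## APPENDIX

Constants $C$ do not depend on $n$. By (D.1) and (I.1),

$$D\to\infty,\qquad D=O(n^{1/4}),\qquad \min(V,V^2/D)=O(m).$$

We often use the inequalities $a^2/\{4(1+a)\}\le\kappa(a)\le\min(a/2,\,a^2/4)$.

In the *sequence model* we observe the $m\times H$ matrix $X$ with columns

$$X_k=\vartheta_kx/\sqrt m+z_k,\qquad 0\le k<H,$$

where the $z_k$ are independent $N(0,I_m)$. In every application $H=O(D)$, so $H\le n^{1/3}$ for large $n$. Put

$$U_k(\sigma)=\sigma^\top X_k/\sqrt m=R(\sigma,x)\vartheta_k+\sigma^\top z_k/\sqrt m .$$

The *prior* associated with a profile $a$ makes the $\vartheta_k$ independent $N(0,a_k)$. Under this prior and assignment $\sigma$, the density of $X$ relative to pure noise is

$$\Lambda(\sigma)=\prod_k(1+a_k)^{-1/2}\exp\Big\{\frac{a_kU_k(\sigma)^2}{2(1+a_k)}\Big\}.$$

**Proof of Theorem 1:** We need two lemmas, which also serve for the later theorems.

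Call a profile *$\eta$-feasible* if $\sum a_k\ge(1-\eta)V$ and $\sum(k/D)^{2p}a_k\le(1+\eta)V$. Call a sequence of profiles *regular* if, for some fixed $C$ and $\eta>0$, it vanishes for $k\ge CD$, is bounded by $CV/D$, and satisfies

$$\sum a_k\ge(1+\eta)V,\qquad\sum(k/D)^{2p}a_k\le(1-\eta)V. \tag{8}$$

Let $a^\circ$ spread the mass $2V$ equally over $0\le k<D/2$. Let $\bar a$ be obtained by averaging $a$ within each block of Section 4 and putting zeros beyond the last block.

**Lemma 1** *For large $n$, uniformly in $q$, the following hold.*

*(a) If $a$ is $\eta$-feasible and $\eta\le1/4$, then $a'=(1-4\eta)a+4\eta a^\circ$ satisfies (8), and $K_q\le\mathcal K_q(a')\le\mathcal K_q(a)+C\eta m$.*

*(b) If $a$ is feasible and $B$ is large, then $\mathcal K_q(\bar a)\ge K_q-Cm/B$, with $C$ independent of $B$.*

*(c) For each $\varepsilon>0$ there is a regular profile with $\mathcal K_q(a)\le K_q+\varepsilon m$.*

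**Proof of Lemma 1:** We have $\sum(k/D)^{2p}a_k^\circ\le V/2$ and $\mathcal K_q(a^\circ)\le\min(V,2V^2/D)=O(m)$. Part (a) follows by direct calculation and convexity.

For (b), scale $a$ down so that $\sum a_k=V$. This preserves feasibility and can only decrease $\mathcal K_q(\bar a)$. The mass beyond the last block is at most $VB^{-2p}$. By Minkowski's inequality,

$$\sum(k/D)^{2p}\bar a_k\le\sum\{(k+d)/D\}^{2p}a_k\le(1+d/D)^{2p}V .$$

So $\bar a$ is $(C/B)$-feasible, and (a) applies.

For (c), take a nearly minimizing feasible $a$ of mass $V$. Then $\mathcal K_q(\bar a)\le\mathcal K_q(a)$ by Jensen's inequality, and $\bar a_k\le V/d$. Apply (a) to $\bar a$ with $B$ large. ∎

**Lemma 2** *(a) Given $x$ and the times, the array $X_{ik}=(nS)^{-1/2}\sum_jY_{ij}e_k(s_j)$, $k<H$, is within $O(\sqrt{m/n})$ in total variation of the sequence model with $\vartheta_k=\sqrt{N/S}\,\theta_k$, shifted by a vector common to all rows. For $\sigma\in\mathcal X$ this shift cancels in $U_k(\sigma)=\sqrt{N/S}\,\hat\theta_k(\sigma)$.*

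*(b) Fix a regular profile. For every test $\varphi$ there is a test $\tilde\varphi$ in the sequence model, of the same kind and level, whose power averaged over the prior is at least the guaranteed power of $\varphi$ minus $o(1)$, uniformly in $\varphi$. For oracle tests, the level refers to $\vartheta=0$.*

**Proof of Lemma 2:** The vectors $(e_k(s_j)/\sqrt n)_j$, $k<n$, are orthonormal. Let $G$ be the matrix formed by the first $H$ of them. Write $\Delta=(\Gamma-SI)G=\Delta_1+\Delta_2$, where

$$(\Delta_1)_{jk}=\sum_l\gamma(j,l)(G_{lk}-G_{jk}),\qquad(\Delta_2)_{jk}=\Big(\sum_l\gamma(j,l)-S\Big)G_{jk}.$$

By (E.2), $|(\Delta_1)_{jk}|\le Ckn^{-3/2}$, and each column of $\Delta_2$ has $\ell_1$ norm at most $Cn^{-1/2}$. Hence, in Frobenius norm,

$$\|\Delta_1\|_F^2\le CH^3/n^2,\qquad\|\Delta_2\|_F^2\le CH/n,\qquad\|G^\top\Delta_2\|_F\le CH/n .$$

Let $M=SG^\top\Gamma^{-1}G=I-G^\top\Gamma^{-1}\Delta$. It follows that

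$$\|G^\top\Gamma G/S-I\|_F=O(n^{-1/2}),\qquad\|M-I\|\to0. \tag{9}$$

By (R.1) and the Cauchy–Schwarz inequality, $g$ has a bounded Lipschitz constant and $\sum_{k\ge n}|\theta_k|=O(1/n)$. So the mean of $Y_{ij}$ is $r(s_j)+x_i\sum_{k<n}\theta_ke_k(s_j)+O(1/n)$. Together with (9), this bounds the Kullback–Leibler divergence between the two Gaussian laws in (a) by $O(1/n)$ per row. Pinsker's inequality proves (a).

For (b), fix $r$ and $\Pi_+=\Pi_-$. The matrix $G_1=\sqrt S\,\Gamma^{-1/2}GM^{-1/2}$ has orthonormal columns. From row $X_{i\cdot}$ of the sequence model, construct a row of $W$ by drawing $t_i\sim\Pi_+$ and $\zeta_i\sim N(0,I_n)$ independently and setting

$$Y_i=r(t_i)+\Gamma^{1/2}\{G_1X_{i\cdot}+(I-G_1G_1^\top)\zeta_i\}.$$

Then $Y_i-r(t_i)$ is Gaussian with covariance $\Gamma$ and mean $(x_ig_\vartheta(s_j))_j$, where $g_\vartheta$ has coefficients $\sqrt{S/N}\,M^{-1/2}\vartheta$.

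Put $\tilde\varphi(X,\sigma)=\mathrm E\{\varphi(W,\sigma)\mid X\}$. The construction ignores the labels, acts independently and identically on the rows, and maps $\vartheta=0$ exactly to $g=0$. It therefore preserves the kind and level of the test.

Under the prior, $\sum\vartheta_k^2$ and $\sum(k/D)^{2p}\vartheta_k^2$ have variances $O(V^2/D)=o(V^2)$. Also $\|M^{-1/2}\vartheta-\vartheta\|=o_P(\sqrt V)$, and $k/D$ is bounded on the support. By (8), $g_\vartheta$ belongs to the alternative with probability tending to one. On that event, replacing $g_\vartheta(s_j)$ by $g_\vartheta(t_{ij})$ costs $O(\sqrt{m/n})$ in total variation. ∎

We turn to the theorem and work in the sequence model. For weights $0\le w_k\le1$ with $s^2=2\sum w_k^2\to\infty$, put $\lambda^{(n)}=\sum w_k\vartheta_k^2/s$. Expanding the square gives

$$\frac1s\sum_kw_k\{U_k(\sigma)^2-1\}=\lambda^{(n)}R(\sigma,x)^2+\xi_n(\sigma)+O_P\big((\lambda^{(n)}/s)^{1/2}\big), \tag{10}$$

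where $\xi_n(\sigma)=s^{-1}\sum w_k\{(\sigma^\top z_k)^2/m-1\}$. By Lyapunov's theorem, $\xi_n\to\xi$ in distribution.

Almost surely, the field in (2) has no ties other than those between $\sigma$ and $-\sigma$. The difference between its values at $x$ and at any $\sigma$ is nondecreasing in $\lambda$. Consequently $\beta_m$ is continuous and nondecreasing in $\lambda$. Moreover, if $\lambda^{(n)}\to\lambda'\in[0,\infty]$ in probability, the power of $\varphi_\alpha(T_w,x)$ tends to $\beta_m(\alpha,\lambda')$, interpreted as a limit when $\lambda'=\infty$.

For the weights (3), put $u_0=(4p+1)^{1/(2p)}$. Riemann sums give

$$\sum w_k\sim\sum(k/D)^{2p}w_k\sim\frac{2p\,u_0D}{2p+1},\qquad\sum w_k^2\sim\frac{8p^2u_0D}{(2p+1)(4p+1)}. \tag{11}$$

Every alternative has $\sum w_k\vartheta_k^2\ge V-V/(4p+1)$, so $\liminf\lambda^{(n)}\ge\lambda$. By Lemma 2(a) and a subsequence argument, the test guarantees power $\beta_m(\alpha,\lambda)-o(1)$.

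For the converse, take $a_k=Vw_k/\sum_lw_l$. By (11), this profile is $o(1)$-feasible and $\sum a_k^2\to2\lambda^2$. For small fixed $\eta$, Lemma 1(a) gives a regular $a'$ with $\max a_k'\to0$. Along a subsequence, $\frac12\sum a_k'^2\to\lambda'^2\le\lambda^2+C\eta$.

The average power of a randomization test is $\mathrm E_0\operatorname{av}_\sigma\tilde\varphi(X,\sigma)\Lambda(\sigma)$, where $\mathrm E_0$ refers to pure noise. It is maximized by $\varphi_\alpha(\Lambda,\cdot)$, which uses weights proportional to $a_k'/(1+a_k')$. These weights, divided by their maximum, have $s^2\asymp D$, and $\lambda^{(n)}\to\lambda'$ in prior probability. Lemma 2(b) gives $\limsup\pi_R\le\beta_m(\alpha,\sqrt{\lambda^2+C\eta})$. Now let $\eta\to0$.

For the oracle, compare $T_w(x)$ with its null quantile. Formula (10) at $\sigma=x$ gives guaranteed power $\Phi(\lambda-z_\alpha)-o(1)$. The Neyman–Pearson lemma applied to $\Lambda(x)$, with the same prior, gives the matching bound. ∎

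**Proof of Theorem 2:** For $\tau$ uniform on $\mathcal X$ and $i\ne l$, we have $\mathrm E\tau_i\tau_l=-1/(m-1)$. Hence $\operatorname{av}_\tau R(\sigma,\tau)^2=1/(m-1)$. Also, $R(\sigma,\tau)$ is the mean of $m/2$ signs drawn without replacement. Comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives $\operatorname{av}_\tau R^4\le12/m^2$.

The rule $\varphi_\alpha$ is unchanged by centering and rescaling the field. Let $\tilde\xi$ be $\xi-\operatorname{av}\xi$, rescaled to unit variance. Its correlation is

$$\varrho(\sigma,\tau)=\frac{(m-1)R(\sigma,\tau)^2-1}{m-2},\qquad\operatorname{av}_\tau\varrho=0,\qquad\operatorname{av}_\tau\varrho^2\le Cm^{-2}.$$

The field in (2) becomes $\tilde\xi+\lambda_m\varrho(\cdot,x)$. Its law has density $\ell(x)=\exp\{\lambda_m\tilde\xi(x)-\lambda_m^2/2\}$ with respect to that of $\tilde\xi$. Averaging over $x$, we get

$$\beta_m=\mathrm E\operatorname{av}_\sigma\varphi_\alpha(\ell,\sigma)\ell(\sigma)=\mathrm E\min_{c\ge0}f(c),\qquad f(c)=\alpha c+\operatorname{av}_\sigma(\ell(\sigma)-c)_+ .$$

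Let $F(c)=\Pr\{\ell(x)>c\}$ and let $F(c_*)=\alpha$. Then $\mathrm Ef(c_*)=\Phi(\lambda_m-z_\alpha)$, which proves the first inequality.

The convex function $f$ has right derivative $\alpha-\hat F(c)$, where $\hat F(c)=\operatorname{av}_\sigma1\{\ell(\sigma)>c\}$. Therefore

$$f(c_*)-\min f=\int_0^{c_*}(\alpha-\hat F)_++\int_{c_*}^\infty(\hat F-\alpha)_+\le\int_0^\infty\big(|\hat F-F|-|F-\alpha|\big)_+ .$$

By the Hermite expansion, the covariance of two of the indicators in $\hat F$ is $\sum_{j\ge1}c_j^2\varrho^j$, with $\sum c_j^2=F(1-F)$. The term $j=1$ averages to zero, so $\operatorname{var}\hat F(c)\le CF(c)/m^2$. Since $(u-v)_+\le\min(u,u^2/v)$ for $u,v>0$,

$$\Phi(\lambda_m-z_\alpha)-\beta_m\le C\int_0^\infty\min\Big\{\frac1m,\ \frac{F(c)}{m^2|F(c)-\alpha|}\Big\}dc .$$

We have $\int F=1$ and $|F(c)-\alpha|\ge C^{-1}\min(|c-c_*|,1)$, uniformly in $m$. So the integral is $O(m^{-2}\log m)$. ∎

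**Proof of Theorem 3:** The main step is the following lemma. Let $Z=2^{-m}\sum_{\sigma\in\{-1,1\}^m}\Lambda(\sigma)$.

**Lemma 3** *Let $m\to\infty$, and let $a$ be finitely supported profiles with $\mathcal K_0(a)=O(m)$ and $\sum a_k^2=o(m^2)$. Under the prior, for any assignment $x$,*

$$\log\Lambda(x)=\mathcal K_0(a)+o_P(m),\qquad\log\frac{\Lambda(x)}Z=\min_{0\le q\le 1}\{mJ(q)+\mathcal K_q(a)\}+o_P(m).$$

**Proof of Lemma 3:** The variable $\log\Lambda(x)$ has mean $\mathcal K_0(a)$ and variance $\frac12\sum a_k^2$. With $\Psi(v)=\mathcal K_0(va)/m$, it remains to prove that

$$m^{-1}\log Z=\max_{0\le q\le1}\{\Psi(q)-J(q)\}+o_P(1). \tag{12}$$

Changing the signs of rows shows that the law of $Z$ does not depend on $x$. We therefore take $x$ uniform on $\{-1,1\}^m$.

*Step 1: an interpolating model.* For $t\in[0,1]$, $u\ge0$ and $v\in[0,2]$, observe

$$X_k=\sqrt{t/m}\,\vartheta_kx+z_k,\qquad y=\sqrt u\,x+\zeta,\qquad\tilde y=\sqrt v\,\vartheta+\tilde\zeta,$$

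with independent standard normal noises. Let $Z(t,u,v)$ be the density of the observations relative to pure noise, and put $F=m^{-1}\mathrm E\log Z(t,u,v)$. Then $Z(1,0,0)=Z$ and $F(0,u,v)=\psi(u)+\Psi(v)$.

Write $\langle\cdot\rangle$ for the average over a posterior draw $(\sigma,\tilde\vartheta)$. Put $R=\sigma^\top x/m$ and $Q=\tilde\vartheta^\top\vartheta/m$. By Bayes' rule, a posterior draw and the true parameter are exchangeable given the observations. Gaussian integration by parts then gives the standard identities (Guo, Shamai and Verdú, 2005)

$$\partial_tF=\tfrac12\mathrm E\langle RQ\rangle,\qquad\partial_uF=\tfrac12\mathrm E\langle R\rangle,\qquad\partial_vF=\tfrac12\mathrm E\langle Q\rangle. \tag{13}$$

The quantities $\mathrm E\langle R\rangle=\mathrm E\|\langle\sigma\rangle\|^2/m$ and $\mathrm E\langle Q\rangle=\mathrm E\|\langle\tilde\vartheta\rangle\|^2/m$ are smooth in $u,v>0$. They are nondecreasing in $u$ and $v$, because larger values give more informative observations.

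Put $s=t+v\le3$. Then $\sum a_k^2s/(1+a_ks)\le12\mathcal K_0(a)=O(m)$; in particular, $\Psi'$ is bounded on $[0,2]$. Given the observations and $x$, the $\vartheta_k$ are independent with variances at most $a_k$. Their conditional means form a centered Gaussian vector $\hat\vartheta$ with $\mathrm E\|\hat\vartheta\|^2=\sum a_k^2s/(1+a_ks)$. By Jensen's inequality,

$$\mathrm E\langle Q^2\rangle=m^{-2}\mathrm E\|\langle\tilde\vartheta\tilde\vartheta^\top\rangle\|_F^2\le2m^{-2}\Big(\mathrm E\|\hat\vartheta\|^4+\sum a_k^2\Big)\le C. \tag{14}$$

*Step 2: concentration of $\log Z$.* Integrating out $\tilde\vartheta$ gives

$$Z(t,u,v)=2^{-m}\sum_\sigma\exp\Big\{\sqrt u\,\sigma^\top y-\frac{mu}2+\frac12\sum_k\Big(\frac{a_kA_k(\sigma)^2}{1+a_ks}-\log(1+a_ks)\Big)\Big\},$$

where $A_k(\sigma)=\sqrt{t/m}\,\sigma^\top X_k+\sqrt v\,\tilde y_k$. The gradient of $A_k(\sigma)$ in the standard normal variables $(\vartheta_k/\sqrt{a_k},z_k,\tilde\zeta_k)$ has squared norm at most $s(1+a_ks)$. Also $\mathrm E\langle A_k(\sigma)^2\rangle=\mathrm EA_k(x)^2=s(1+a_ks)$. The law of $Z(t,u,v)$ given $x$ does not depend on $x$, so the Gaussian Poincaré inequality yields

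$$\operatorname{var}\log Z(t,u,v)\le mu+s^2\sum a_k^2=o(m^2), \tag{15}$$

uniformly for bounded $u$.

*Step 3: concentration of $R$.* Let Var and Cov refer to $\mathrm E\langle\cdot\rangle$. We claim that for fixed $0<u_1<u_2$,

$$\int_{u_1}^{u_2}\operatorname{Var}(R)\,du\to0,\quad\text{uniformly in }t\text{ and }v. \tag{16}$$

Put $b=\sqrt u$, $\mathcal L=2bR+\sigma^\top\zeta/m$ and $f(b)=m^{-1}\log Z(t,b^2,v)+3b^2/2$. Then

$$f'=\langle\mathcal L\rangle+2b,\qquad f''\ge m\langle(\mathcal L-\langle\mathcal L\rangle)^2\rangle,\qquad 0\le\mathrm Ef'\le4b .$$

Hence $\int\mathrm E\langle(\mathcal L-\langle\mathcal L\rangle)^2\rangle\,db=O(1/m)$. By convexity, for small $\eta>0$,

$$|f'(b)-\mathrm Ef'(b)|\le\mathrm Ef'(b+\eta)-\mathrm Ef'(b-\eta)+\eta^{-1}\sum_{i=-1}^1|f-\mathrm Ef|(b+i\eta).$$

The difference of derivatives on the right is bounded and has integral $O(\eta)$. By (15), $\int\operatorname{var}\langle\mathcal L\rangle\,db\le C\eta+o(1)/\eta^2$. Thus $\int\operatorname{Var}(\mathcal L)\,db\to0$.

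Let $R_{12}=\sigma^\top\tau/m$, where $\tau$ is a second posterior draw. It has the same law as $R$. Integration by parts in $\zeta$ gives

$$\operatorname{Cov}(R,\mathcal L)=2b\operatorname{Var}(R)-b\operatorname{Cov}(R,R_{12})\ge b\operatorname{Var}(R).$$

So $\operatorname{Var}(R)\le\operatorname{Var}(\mathcal L)/b^2$, and (16) follows.

*Step 4: two paths.* Fix $0<\eta<1/2$. Start $(u(t),v(t))$ in $[\eta,2\eta]^2$ and let it solve one of the systems

$$\text{(i)}\ \ (u',v')=(\mathrm E\langle Q\rangle,\ q),\qquad\qquad\text{(ii)}\ \ (u',v')=\big(2\Psi'(\mathrm E\langle R\rangle),\ \mathrm E\langle R\rangle\big).$$

Here $q\in[0,1]$, and the brackets are evaluated at $(1-t,u(t),v(t))$.

Both velocities are bounded and nonnegative, so the paths stay in $[\eta,C]\times[\eta,2]$ for $t\le1$. Both have nonnegative divergence by Step 1. By Liouville's formula, each flow is injective with Jacobian at least one. Hence (16) shows that $\int_0^1\operatorname{Var}(R)\,dt$, averaged over starting points, tends to zero. By (14), some starting point has $\int_0^1|\operatorname{Cov}(R,Q)|\,dt=o(1)$.

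On either path, $(u'-\mathrm E\langle Q\rangle)(v'-\mathrm E\langle R\rangle)=0$. By (13),

$$\frac d{dt}F(1-t,u(t),v(t))=\tfrac12u'v'-\tfrac12\operatorname{Cov}(R,Q).$$

Since $F$ is uniformly Lipschitz in $(u,v)$,

$$F(1,0,0)=\psi\Big(\int_0^1u'\Big)+\Psi\Big(\int_0^1v'\Big)-\frac12\int_0^1u'v'+O(\eta)+o(1).$$

On path (i), the first three terms sum to at least $\Psi(q)-J(q)$, and the errors are uniform in $q$.

On path (ii), Jensen's inequality bounds their sum by $\int\{\psi(u')+\Psi(v')-u'v'/2\}$. With $q=2\psi'(u')$ we have $\psi(u')=qu'/2-J(q)$. The integrand then equals

$$\Psi(v')+\Psi'(v')(q-v')-J(q)\le\Psi(q)-J(q).$$

Letting $\eta\to0$ and using (15) proves (12). ∎

*Upper bounds on power.* We use the change of measure of Verdú and Han (1994). By Lemma 1(c), choose $q$ and a regular profile with $mJ(q)+\mathcal K_q(a)\le K^*+\varepsilon m/4$. Regularity gives $\mathcal K_0(a)=O(m)$ and $\sum a_k^2=O(V^2/D)=o(m^2)$, so Lemma 3 applies.

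The law with density $Z$ is a mixture, over $\vartheta$, of laws with i.i.d. rows. A distribution-free test therefore satisfies $\mathrm E_0\{Z\operatorname{av}_\sigma\tilde\varphi(X,\sigma)\}\le\alpha$. For any $c$, its average power is at most

$$\alpha e^c+\Pr\{\log(\Lambda(x)/Z)>c\}.$$

With $c=K^*+\varepsilon m/2$, both terms tend to zero. Lemma 2(b) gives part (a). Taking $q=0$ and replacing $Z$ by $1$ gives the first half of (c).

*Power of test (6).* Take any sequence of alternatives. By Lemma 2(a), we may work in the sequence model. Since $\log|\mathcal W|=O(\log m)$, it suffices to show that

$$-\log\min_wP_w(x)\ge K^*-Cm/B-o_P(m). \tag{17}$$

For block $\nu$, let $\vartheta_\nu$ be its signal vector, $z_\nu$ its $m\times d$ noise matrix, and $T_\nu(\sigma)$ the sum of $U_k(\sigma)^2$ over the block. Put $\mu=m+\sqrt{md}$. We have $\|z_\nu\vartheta_\nu\|=O_P(\sqrt m\|\vartheta_\nu\|)$ and $\|z_\nu z_\nu^\top-dI\|=O_P(\mu)$ (Vershynin, 2018, Theorem 4.6.1). Hence, uniformly in $\sigma\in\{-1,1\}^m$,

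$$T_\nu(\sigma)=d+R(\sigma,x)^2\|\vartheta_\nu\|^2+O_P(\sqrt m\|\vartheta_\nu\|)+O_P(\mu). \tag{18}$$

Passing to a subsequence, there are two cases.

*Case 1: $\|\vartheta_\nu\|^2/\mu\to\infty$ for some block.* Let $w$ be the indicator of that block. By (18), every $\sigma$ with $T_w(\sigma)\ge T_w(x)$ has $R(\sigma,x)^2\ge1-o_P(1)$. There are $e^{o_P(m)}$ such vectors, and $|\mathcal X|\ge2^m/(m+1)$. So $-\log P_w(x)\ge m\log2-o_P(m)$, and (5) gives (17).

*Case 2: $\|\vartheta_\nu\|^2=O(\mu)$ for every block.* Let $\bar a$ be the block average of $(\vartheta_k^2)$. It satisfies the conditions of Lemma 3, because $\min(\mu,\mu^2/d)=O(m)$ and $\mu^2/d=o(m^2)$. Define $\Lambda$ and $Z$ using $\bar a$. Up to an additive constant,

$$\log\Lambda(\sigma)=\tfrac12\sum_\nu w_\nu^\circ T_\nu(\sigma),\qquad w_\nu^\circ=\frac{\bar a_\nu}{1+\bar a_\nu}.$$

The maximum $\bar w=\max w_\nu^\circ$ is positive and satisfies $\bar w\mu=O(m)$.

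Replace each $\vartheta_\nu$ by $c_\nu\vartheta_\nu$, where $c_\nu>0$ and the $dc_\nu^2$ are independent $\chi_d^2$ variables. By rotation invariance, the family $(T_\nu(\sigma))$ then has the same law as under the prior. Since $c_\nu\to1$ in probability, the replacement changes every $T_\nu(\sigma)$ by $o_P(\mu)$, and every $\log\Lambda(\sigma)$ by $o_P(m)$, uniformly in $\sigma$. Thus the conclusion of Lemma 3 also holds for the fixed $\vartheta$. By Lemma 1(b),

$$\log(\Lambda(x)/Z)\ge K^*-Cm/B-o_P(m).$$

Take $w_\nu=\lfloor mw_\nu^\circ/\bar w\rfloor$, which defines an element of $\mathcal W$. By (18), $T_w(\sigma)\ge T_w(x)$ implies $\log\Lambda(\sigma)\ge\log\Lambda(x)-O_P(\bar w\mu/m)$, uniformly in $\sigma$. Markov's inequality gives

$$P_w(x)\le e^{O_P(1)}(m+1)Z/\Lambda(x).$$

This proves (17), and so part (b).

*Power of the oracle.* The oracle subtracts $r(t_{ij})$ from the responses and rejects when

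$$\hat K=\sum_\nu d\,\kappa\big((T_\nu(x)/d-1)_+\big)\ge K_0-\varepsilon m/2 .$$

Under pure noise in the sequence model, the summands are independent. By the Chernoff bound for $\chi_d^2$, each is stochastically smaller than a standard exponential variable. The rejection probability is thus at most $\exp\{-K_0+\varepsilon m/2+o(m)\}$.

Under the actual null, $(U_k(x))_k$ is $N(0,G^\top\Gamma G/S)$. By (9), its density relative to $N(0,I)$ has bounded moments of each fixed order for large $n$. Since $K_0=O(m)$, Hölder's inequality preserves the exponential bound. The test therefore has level $\alpha$ for large $n$.

Under the alternative, $T_\nu(x)=d+\|\vartheta_\nu\|^2+O_P(\sqrt d+\|\vartheta_\nu\|)$. In Case 1, $\hat K/m\to\infty$ in probability. In Case 2, the error is $o_P(\mu)$, and $\kappa'(a)\le\min(1,a)$ gives $\hat K=\mathcal K_0(\bar a)+o_P(m)$. Lemma 1(b), with $B$ large, completes the proof. ∎

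**Proof of Theorem 4:** Integrals are over $y\in[0,1]$. Put $\omega_n=nL^2/(Sm^{2p})$. By (D.1),

$$\omega_n=VD^{2p}/m^{2p+1}\asymp(D/m)^{2p}\big(1+\sqrt{D/m}\big). \tag{19}$$

*Step 1: the case $\omega=0$.* Here $D=o(m)$ and $V\asymp m$, so every regular profile has $\sum\log(1+a_k)=o(m)$. Lemma 1(c) and the bound $\kappa_q(a)\le(1-q)a/2$ give $K_q=(1-q)V/2+o(m)$, uniformly in $q$. Hence

$$K^*/m\to\min_q\{J(q)+(1-q)\rho\},$$

which is smaller than $\rho$ by (4).

*Step 2: the oracle's least favourable profile.* From now on $\omega>0$, so $V/D$ is bounded by (19). Choose $h$ and $A$ such that

$$A\int b_h=V,\qquad A^{2p+1}\int y^{2p}b_h=VD^{2p}. \tag{20}$$

This is possible because eliminating $A$ gives $V/D=(\int b_h)^{1+1/(2p)}(\int y^{2p}b_h)^{-1/(2p)}$, a continuous function of $h$ with limits $0$ and $\infty$. Moreover, $h$ is bounded and $A\asymp D$. Define

$$\chi=\frac Am\int b_h^2=\{\omega_n/\Omega(h)\}^{1/(2p+1)}.$$

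Let $b_k=b_h(k/A)$ for $k\le A$, and $b_k=0$ otherwise. This profile is $o(1)$-feasible. Lemma 1(a) and the lower bound on $\kappa$ give

$$K_q\le A\int\kappa(b_h)-\frac{q^2\chi m}{4(1+qh)}+o(m). \tag{21}$$

*Step 3: a bound for all feasible profiles.* We show that, uniformly in $q$,

$$K_q\ge A\int\kappa(b_h)-\frac{q^2\chi m}4-O(1). \tag{22}$$

For $q=1$ this follows from $\kappa(a)\le a^2/4$, so let $q<1$. Put

$$\ell_k=\frac{h\{1-(k/A)^{2p}\}}{2(1+h)} .$$

Then $\ell_k=\kappa'(b_k)$ for $k\le A$, and $\ell_k<0$ for $k>A$. By (20), every feasible $a$ satisfies

$$\sum\ell_ka_k\ge A\int\kappa'(b_h)b_h\ge\sum\ell_kb_k-O(1).$$

We can write $\kappa_q'(b)=c(b)\kappa'(b)$, where $c(b)=(1-q)\{1+q/(1+qb)\}\in[0,1]$. Thus

$$\mathcal K_q(a)\ge\sum_k\{\kappa_q(a_k)-c(h)\ell_k(a_k-b_k)\}-O(1). \tag{23}$$

The terms with $k>A$ are nonnegative. For $k\le A$, write $b=b_k$ and regard the $k$-th term as a convex function $f$ of $a_k$. We have

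$$f'(b)=\frac{(1-q)q^2b(h-b)}{2(1+b)(1+qb)(1+qh)}\ge0 .$$

So its minimum is attained on $[0,b]$, where

$$f''\ge\kappa_q''(b)\ge\frac{1-q}{2(1+b)^2(1+qb)^2}.$$

With $s=qh/(1+qh)\le1$, it follows that

$$\min f\ge\kappa_q(b)-\frac{f'(b)^2}{2\kappa_q''(b)}\ge\kappa(b)-\kappa(qb)-\frac{q^2b^2}4\,s\Big(1-\frac bh\Big).$$

The inequality $\log(1+u)\ge2u/(2+u)$ gives $\kappa(qb)\le\frac14q^2b^2\{1-sb/(2h)\}$. Therefore

$$\min f\ge\kappa(b)-\frac{q^2b^2}4+\frac{q^2s}4\,b^2\Big(\frac{3b}{2h}-1\Big). \tag{24}$$

The last term can be negative, but its integral is not. Indeed, differentiation in $y$ gives $-yb_h'=2p(1+b_h)(h-b_h)/(1+h)$. Integrating by parts and using $(1+b_h)/(1+h)\ge b_h/h$, we get

$$\int b_h^2=4p\int\frac{b_h(1+b_h)(h-b_h)}{1+h}\ge4p\int b_h^2\Big(1-\frac{b_h}h\Big).$$

Since $p\ge2$, this gives $\int b_h^3\ge\frac78h\int b_h^2\ge\frac23h\int b_h^2$. Now insert (24) in (23). The Riemann sums differ from the corresponding integrals by $O(1)$, and (22) follows.

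*Step 4: the criterion.* Taking $q=0$ in (21) and (22) gives $K_0=A\int\kappa(b_h)+o(m)$. If $\limsup\chi\le1$, then (4), (5) and (22) give $K^*=K_0+o(m)$. If $\liminf\chi>1$, then (4) and (21), with a small fixed $q$, give $\limsup(K^*-K_0)/m<0$.

It remains to express this in terms of $\rho$. If $\omega=\infty$, then $V/D\to0$, so $h\to0$ and $\chi\to4\rho$. This proves the theorem in that case.

If $0<\omega<\infty$, then $h$ stays in a compact subset of $(0,\infty)$, and

$$\frac{K_0}m=\omega^{1/(2p+1)}\Theta(h)+o(1),\qquad \Theta(h)=\frac{\int\kappa(b_h)}{(\int y^{2p}b_h)^{1/(2p+1)}} .$$

We have $h\,\partial_hb_h=b_he$, where $e(y)=(1+hy^{2p})^{-1}$ is decreasing. Let $\bar e=\int b_he/\int b_h>0$, and consider logarithmic derivatives with respect to $\log h$. By Chebyshev's association inequality, that of $\int y^{2p}b_h$ is at most $\bar e$, and that of $\int b_h^2$ is at least $2\bar e$. That of $\int\kappa(b_h)$ is at least $\bar e$, because $b\kappa'(b)\ge\kappa(b)$ and $\kappa(b)/b$ is increasing.

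Hence $\Theta$ is strictly increasing and $\Omega$ is strictly decreasing. Also $\Omega(h)\asymp h^{-4p-1}$ as $h\to0$. As $h\to\infty$, $\Omega(h)\to0$, since $y^{2p}b_h\le1$ and $\int b_h^2\to\infty$.

It follows that $h$ converges to some $h^*$. With $h_\omega=\Omega^{-1}(\omega)$,

$$\lim\chi\le1\iff h^*\le h_\omega\iff\rho\le\omega^{1/(2p+1)}\Theta(h_\omega)=\rho_c(\omega).$$

This completes the proof. ∎
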